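\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\R}{{\bf R}}
\title{Recursive Method for the Solution\\
of Sequences of Linear Systems without Divisions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let matrices of order $n$ over a commutative ring be multiplied by a bilinear
algorithm in $O(n^\omega)$ operations, $2<\omega\le3$. Consider $T$ linear
systems of order $n$, given in advance, in which each matrix differs from the
preceding one by a given product of a column and a row. We compute the
numerators and denominators of Cramer's rule for all these systems in
$O(n^\omega+Tn^{2\omega/3}\log^4n)$ ring operations, without divisions or
tests. In particular, all corner minors and the fraction-free triangular form
of a square matrix are found without divisions with the exponent
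$1+2\omega/3$ instead of $1+\omega$.
\end{abstract}

\section{Introduction}

Since the work of Strassen \cite{str69}, problems of linear algebra have been
measured against matrix multiplication. Let $\R$ be a commutative ring with
identity. Fix $2<\omega\le3$ such that a bilinear algorithm with coefficients
in $\R$ multiplies matrices of order $n$ in $O(n^\omega)$ operations. The value
$\log_27$ suits every ring. Every $\omega>9/4$ is now known to suit algebras
over a field (see \cite{oai} for the complex numbers and \cite{li} for all
fields).

Over an integral domain, the elimination of Bareiss \cite{bar} needs $O(n^3)$
operations, including exact divisions. Malaschonok \cite{mal} gave it a
recursive form, which solves a system with an $n\times m$ extended matrix in
$O(mn^{\omega-1})$ operations. Along with the solution it finds all corner
minors and the triangular form. It divides by the corner minors, so these must
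be neither zero nor zero divisors.

Over an arbitrary ring one has to avoid divisions. Strassen's general method
\cite{str73} and the algorithm of Berkowitz \cite{ber} have the exponent
$\omega+1$. For a single determinant, Urba\'nska \cite{urb} obtained $3.03$ by
a combinatorial method, and Kaltofen and Villard \cite{kv} obtained $2.70$,
both with the matrix multiplication of their time. Recently Villard \cite{vil}
reached $O(n^\omega)$ for the determinant, the characteristic polynomial and
the adjugate matrix. This settles the case of one system.

Elimination, however, passes through $n$ matrices, each a rank-one change of
the preceding one. With divisions, $n$ such changes of a nonsingular matrix can
be treated together with the exponent $\omega$ if they are known in advance
(compare \cite{sm}). Without divisions we know of two approaches. One may apply
\cite{vil} to every matrix separately. Or one may remove the divisions by power
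series of length about $n$, as in \cite{str73,san}. For $n$ matrices both give
the exponent $\omega+1$. We prove a smaller bound.

An {\it operation} below is an addition, subtraction or multiplication in $\R$.
All algorithms are straight-line programs: they contain no divisions, tests or
random choices.

\begin{theorem}\label{main}
Let $n\ge2$. Suppose that $M_0\in\R^{n\times n}$ and columns
$u_t,v_t,b_t\in\R^n$ are given, and put
$$M_t=M_{t-1}+u_tv_t^\top,\qquad t=1,\dots,T.$$
Then all the determinants $\det M_t$ and all the columns $\adj(M_t)\,b_t$ can
be computed in
$$O(n^\omega+Tn^{2\omega/3}\log^4n)$$
operations.
\end{theorem}

These are the denominators and numerators of Cramer's rule for the systems
$M_t\xi=b_t$. The case $T=1$ is due to Villard. The theorem shows that the same
bound $O(n^\omega)$ suffices for $n^{\omega/3}/\log^4n$ systems.

Now let $A=(a_{ij})\in\R^{n\times m}$, $2\le n<m$. We use the notation of
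\cite{mal}. The corner minor of order $k$ is $\delta^k$. Replacing its column
$i$ by column $j$ gives $\delta^k_{ij}$, and bordering it by row $i$ and column
$j$ gives $a^{k+1}_{ij}$. The state of the elimination after $k$ steps is the
$n\times m$ matrix
$$
\Gamma^k=(\gamma^k_{ij}),\qquad
\gamma^k_{ij}=\begin{cases}\delta^k_{ij},& i\le k,\\
a^{k+1}_{ij},& i>k.\end{cases}
$$
Thus $\Gamma^0=A$, and $\Gamma^n=(\delta^nI_n,G)$ is the diagonal form computed
in \cite{mal}.

\begin{theorem}\label{elim}
Any $O(n)$ prescribed rows and columns of the matrices
$\Gamma^0,\dots,\Gamma^n$ can be computed in
$$O(mn^{\omega-1}+n^{1+2\omega/3}\log^4n)$$
operations, with no condition on the minors of $A$. This covers, all together,
the diagonal form, the corner minors $\delta^k$, the triangular factors
$(a^k_{ik})$ and $(a^k_{kj})$, and the Cramer numerators $\delta^k_{im}$ of all
$n$ corner subsystems.
\end{theorem}

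For $m\ge n^{2-\omega/3}\log^4n$ this is the bound of \cite{mal}. For $m=n+1$
the exponents are as follows.
\begin{center}
\begin{tabular}{l|c|c|c|c}
matrix multiplication&$\omega$&$3$&$2.81$&$9/4+\varepsilon$\\ \hline
by \cite{str73} or \cite{vil}&$1+\omega$&$4$&$3.81$&$13/4+\varepsilon$\\
Theorem \ref{elim}&$1+2\omega/3$&$3$&$2.88$&$5/2+\varepsilon$
\end{tabular}
\end{center}

The new idea is to place about $n^{2/3}$ corner minors among the coefficients
of one determinant of degree $O(n)$ in two variables. They stand at the
vertices of a convex lattice polygon, of the kind constructed by Jarn\'\i k
\cite{jar}. Isolating a single minor by monomial weights is a familiar device,
used for instance in \cite{mul}. Our determinants are computed by Villard's
method of halving the order and doubling the precision, and a binary recursion
lets them share its expensive stages.

\section{Recursive Algorithm}

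We first compute $T$ consecutive corner minors of a square matrix $A$ of order
$n$. Section~\ref{red} reduces both theorems to this task.

After bordering $A$ with zeros we may assume that $n\ge2^{12}$ is a power of
$2$. Let $h$ be the least power of $2$ with $h^3\ge8n$, and put
$$w=n/h,\qquad N=n+w.$$
Then $h<4n^{1/3}$, so $h^2\le n$. Hence
\begin{equation}\label{par}
h\mid w,\qquad h\mid N,\qquad w\le h^2/8 .
\end{equation}
Border $A$ with zeros once more, up to order $N$. Its rows are denoted by $a_i$
and the unit rows by $e_i$, with $e_0=0$. In every order, $J$ denotes the shift
matrix, whose row $i$ is $e_{i-1}$.

Let $x,z$ be variables, $y=xz$, and $S=\R[[x,y]]$. So $S$ consists of the
series in $x$ whose coefficient of $x^i$ is a polynomial in $z$ of degree at
most $i$. Let $A_l$ be the matrix $A$ with the rows $i>l$ replaced by zeros,
and put
$$P_l=I-xJ+yA_l=I-x(J-zA_l).$$
This matrix is invertible over $S$.

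For $L=1,2,4,\dots,h$, cut $\{1,\dots,n\}$ into $L$ equal intervals
$(k,l]=\{k+1,\dots,l\}$, the intervals of {\it level} $L$. To such an interval
we attach the set
$$E=\{i\le N:\ i\equiv0\text{ or }1 \pmod L\}\cup(k,l]$$
and the matrix
$$H^{k,l}=(P_l^{-1})_{E,E}\bmod x^{2L}.$$
Note that $|E|\le5n/L$, and that $k\in E$ unless $k=0$, by (\ref{par}).

The recursion starts from $H^{0,n}=I+xJ-yA$. It visits only the intervals that
contain the order of a required minor. At a level $L<h$ it makes the first and
second steps, and at the level $h$ it makes the third and fourth steps. The
identities are proved in Section~\ref{proofs}.

\subsection{The first step}

This step doubles the precision. It is the transition of Villard
\cite[Section 4]{vil}, with additional rows and columns carried along. The use
of a nilpotent matrix at $z=0$ appears in an independent construction,
communicated by Giesbrecht and reported in \cite{vil}. We need the step twice,
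so we state it in general form.

Let $Z$ be a square matrix over $\R[z]$ whose order is divisible by $L$, with
$Z\equiv J\pmod z$. Let $H=\sum H_ix^i$ be a submatrix of $(I-xZ)^{-1}$ with
entries in $S$. Assume that it includes all rows with numbers $\equiv0$ and all
columns with numbers $\equiv1$ modulo $L$. We are given $H\bmod x^{2L}$.

Let $H_i'$ consist of the rows of $H_i$ with numbers $\equiv0$, and let $H_i''$
consist of the columns of $H_i'$ with numbers $\equiv1$. Consider the block
Hankel system
\begin{equation}\label{hank}
\sum_{j=0}^{L-1}H''_{i+j}C_j=H'_{i+L},\qquad i=0,\dots,L-1.
\end{equation}
Its matrix is a permutation matrix modulo $z$, so it has a unique solution over
$\R[[z]]$. The rows of $C_j$ are indexed by the numbers $\equiv1$. Insert zero
rows for the other column numbers of $H$ to get a square matrix $\hat C_j$, and
put
$$Q=I-\sum_{j=0}^{L-1}\hat C_jx^{L-j}.$$
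Then
\begin{equation}\label{cont}
H=(HQ\bmod x^L)\,Q^{-1}.
\end{equation}
We solve (\ref{hank}) modulo $z^{4L}$ and evaluate (\ref{cont}) modulo $x^{4L}$
and $z^{4L}$. Since $\deg_zH_i\le i$, this gives $H\bmod x^{4L}$ exactly.

Moreover, if $Z$ has order $L$ and $H$ has a single column, then
\begin{equation}\label{last}
Q=\det(I-xZ).
\end{equation}

For an interval $(k,l]$ of level $L<h$ we take $Z=J-zA_l$ and obtain
$(P_l^{-1})_{E,E}\bmod x^{4L}$.

\subsection{The second step}

We use a form of the Sherman--Morrison--Woodbury identity. Let $P$ and
$P'=UP+V$ be congruent to $I$ modulo $x$, all matrices being over $S$. Suppose
that $U$ is diagonal, $U_{ii}=1$ for $i\notin E$, and $V$ vanishes outside
$E\times E$. If $H=(P^{-1})_{E,E}$, then
\begin{equation}\label{change}
(P'^{-1})_{E,E}=H\,(U_{E,E}+V_{E,E}H)^{-1},
\end{equation}
and the matrix to be inverted is congruent to $I$ modulo $x$.

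Put $s=(k+l)/2$. The sets attached to $(k,s]$ and $(s,l]$ lie in $E$. So
$H^{s,l}$ is a submatrix of the result of the first step.

To find $H^{k,s}$, write $P_s=UP_l+V$. For $s<i\le l$ we take $U_{ii}=0$ and
let row $i$ of $V$ be $e_i-xe_{i-1}$. For the other $i$ we take $U_{ii}=1$ and
a zero row of $V$. Formula (\ref{change}) gives
$(P_s^{-1})_{E,E}\bmod x^{4L}$, which contains $H^{k,s}$. The recursion
continues with the two halves.

\subsection{The third step}

Now $L=h$ and $l=k+w$. Choose pairs of integers $1\le p_j,q_j\le h/2$ with
$$p_1/q_1<p_2/q_2<\dots<p_w/q_w .$$
This is possible. Indeed, the sum of $r^{-2}$ over the primes $r$ is less than
$1/2$. So at least $h^2/8\ge w$ of the $h^2/4$ pairs are coprime, and coprime
pairs have distinct ratios.

Let $\hat P$ be the matrix of order $N$ whose row $i$ is
\begin{equation}\label{rows}
\begin{array}{ll}
e_i-xe_{i-1}+ya_i,&\quad i\le k,\\[2pt]
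e_i-x^he_{i-1}+x^{p_j}y^{q_j}a_i,&\quad i=k+j,\ \ 1\le j\le w,\\[2pt]
e_i-xe_{i-1},&\quad i>l.
\end{array}
\end{equation}
Its determinant, as a polynomial in $x$ and $y$, contains all corner minors of
the interval. For $r=1,\dots,w$,
\begin{equation}\label{vert}
\delta^{k+r}=\text{the coefficient of }\
y^k\prod_{j=1}^rx^{p_j}y^{q_j}\ \text{ in }\det\hat P .
\end{equation}

We have $\hat P=UP_l+V$. Here, for $i=k+j\in(k,l]$, we take
$U_{ii}=x^{p_j}y^{q_j-1}$ and let row $i$ of $V$ be
$$(e_i-x^he_{i-1})-U_{ii}(e_i-xe_{i-1}).$$
The other rows are unchanged. As $k\in E$ or $k=0$, the matrix $V$ vanishes
outside $E\times E$. From $H^{k,l}$ and (\ref{change}) we compute
$(\hat P^{-1})_{E,E}\bmod x^{2h}$.

\subsection{The fourth step}

It remains to find $\det\hat P$. We pass to a matrix that is linear in $x$, by
the standard companion construction \cite[Chapter 6]{kai}. This matrix serves
only in the argument and is never formed.

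Put $d_i=h$ for $i\in(k,l]$ and $d_i=1$ otherwise. Then
$\sum d_i=N+w(h-1)=2n$. Substitute $y=xz$ and write
$\hat P=I-\sum_{a\ge1}x^aF_a$ with $F_a$ over $\R[z]$. Since $p_j+q_j\le h$,
row $i$ of $F_a$ is zero for $a>d_i$.

Give the pair $(i,a)$, $1\le a\le d_i$, the number $d_1+\dots+d_i-a+1$. Define
a matrix $\hat Z$ of order $2n$ by
\begin{equation}\label{lin}
(\hat Zv)_{(i,a)}=v_{(i,a+1)}+\sum_{j=1}^N(F_a)_{ij}\,v_{(j,1)},
\qquad v_{(i,d_i+1)}=0 .
\end{equation}
Then $\hat Z\equiv J\pmod z$, and
\begin{equation}\label{linid}
\det(I-x\hat Z)=\det\hat P,\qquad
\big((I-x\hat Z)^{-1}\big)_{(i,1),(j,a)}=x^{a-1}(\hat P^{-1})_{ij}.
\end{equation}

Since $h$ divides $k$ and $w$, every pair whose number is $\equiv0\pmod h$ has
the form $(i,1)$ with $i\in E$. Every pair whose number is $\equiv1\pmod h$ has
the form $(j,d_j)$ with $j\in E$. By (\ref{linid}), the submatrix of
$(I-x\hat Z)^{-1}$ in these rows and columns has entries in $S$, and the third
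step has given it modulo $x^{2h}$.

For $L=h,2h,\dots,n$ we apply the first step with $Z=\hat Z$, and then keep
only the rows $\equiv0$ and the columns $\equiv1$ modulo $2L$. At $L=2n$ one
entry is left. We solve (\ref{hank}) once more modulo $z^{4L}$. By (\ref{last})
and (\ref{linid}) this gives $\det\hat P$ exactly: it lies in $S$ and has
degree at most $2n$ in $x$, hence also in $z$. The minors are then read from
(\ref{vert}).

\subsection{From corner minors to systems}\label{red}

Take the data of Theorem~\ref{main} with $T\le n$, and let $c_1,\dots,c_T$ be
columns of new variables. After each change $u_tv_t^\top$ insert the two
changes $b_tc_t^\top$ and $-b_tc_t^\top$. Write the resulting $3T$ changes as
$f_ig_i^\top$. By the Schur complement formula,
$$
\det\Big(M_0+\sum_{i\le r}f_ig_i^\top\Big)=
\det\begin{pmatrix}M_0&-(f_1,\dots,f_r)\\ (g_1,\dots,g_r)^\top&I_r\end{pmatrix}.
$$
For $r=1,\dots,3T$ these are consecutive corner minors of one matrix of order
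at most $4n$. So the algorithm gives every $\det M_t$, and also the polynomial
\begin{equation}\label{phi}
\varphi=\sum_{t=1}^T\det(M_t+b_tc_t^\top)
=\sum_{t=1}^T\big(\det M_t+c_t^\top\adj(M_t)\,b_t\big).
\end{equation}

We use the theorem of Baur and Strassen \cite{bs}: a polynomial computed by a
division-free program of length $\ell$ can be computed with all its first
partial derivatives by a division-free program of length $O(\ell)$. This holds
over any commutative ring, and \cite{kv,vil} obtain the adjugate matrix from
it. The gradient of $\varphi$ with respect to $c_t$ is $\adj(M_t)\,b_t$. In the
resulting program we put all $c_t=0$.

For Theorem~\ref{elim}, let $D_k$ be the matrix of order $n$ whose first $k$
columns are those of $A$ and whose other columns are those of $I_n$. The entry
$(i,j)$ of $\adj(D_k)A$ is the determinant of $D_k$ with column $i$ replaced by
column $j$ of $A$. Expansion along the remaining unit columns gives
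\begin{equation}\label{tab}
\Gamma^k=\adj(D_k)\,A .
\end{equation}
The matrices $D_{k-1}$ and $D_k$ differ in one column, and a matrix can be
repeated by means of a zero change. Hence $O(n)$ columns of the matrices
$\Gamma^k$ are an instance of Theorem~\ref{main} with $T=O(n)$. A second
instance, with the matrices $D_k^\top$ and unit right-hand sides, gives $O(n)$
rows of the matrices $\adj(D_k)$. We stack these rows and multiply them by $A$.

\section{The Proof of the Main Identities}\label{proofs}

\subsection{The identities of the first step}

Let $X$ and $Y$ consist of the unit columns with numbers $L,2L,\dots$ and
$1,L+1,\dots$ respectively. Let $\hat X$ and $\hat Y$ consist of the unit
columns that select the rows and the columns of $H$. Then
$$H_i=\hat X^\top Z^i\hat Y,\qquad H_i'=X^\top Z^i\hat Y,\qquad
H_i''=X^\top Z^iY .$$

The entry $(\alpha,\beta)$ of $X^\top J^iY$ is $1$ if
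$i=L-1+(\alpha-\beta)L$, and $0$ otherwise. For $0\le i\le2L-2$ the condition
means that $i=L-1$ and $\alpha=\beta$. So, modulo $z$, the matrix of
(\ref{hank}) has identity blocks on the antidiagonal and zeros elsewhere.

The matrix $K=(Y,ZY,\dots,Z^{L-1}Y)$ is also a permutation matrix modulo $z$,
so it is invertible over $\R[[z]]$. Therefore there are matrices $C_j$ with
\begin{equation}\label{kry}
Z^L\hat Y=\sum_{j=0}^{L-1}Z^jYC_j=\sum_{j=0}^{L-1}Z^j\hat Y\hat C_j .
\end{equation}
Multiplying on the left by $X^\top Z^i$, we see that they form the solution of
(\ref{hank}). Multiplying by $\hat X^\top Z^i$, we get
$$H_{i+L}-\sum_{j=0}^{L-1}H_{i+j}\hat C_j=0\qquad(i\ge0).$$
The left side is the coefficient of $x^{i+L}$ in $HQ$. Thus $HQ$ has degree
less than $L$ in $x$. As $Q\equiv I\pmod x$, this proves (\ref{cont}).

If $Z$ has order $L$ and $\hat Y=Y$, then (\ref{kry}) shows that $K^{-1}ZK$ is
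the companion matrix of $\lambda^L-\sum_jC_j\lambda^j$. This proves
(\ref{last}).

\subsection{The identity of the second step}

Put $W=P'P^{-1}=U+VP^{-1}$. Then $W\equiv I\pmod x$, and the rows of $W$
outside $E$ are those of $I$. If the indices of $E$ are written first, then
$$
W=\begin{pmatrix}W_0&*\\0&I\end{pmatrix},\qquad
W^{-1}=\begin{pmatrix}W_0^{-1}&*\\0&I\end{pmatrix},\qquad
W_0=U_{E,E}+V_{E,E}H .
$$
The upper left block of $P'^{-1}=P^{-1}W^{-1}$ is $HW_0^{-1}$. This is
(\ref{change}).

\subsection{The identity of the third step}

Fix $r$. Choose a real number $\tau>p_r/q_r$, with $\tau<p_{r+1}/q_{r+1}$ if
$r<w$. Give the monomial $x^py^q$ the weight $q\tau-p$. Then $y$ has positive
weight, while $x$ and $x^h$ have negative weights. The weight of
$x^{p_j}y^{q_j}$ is positive for $j\le r$ and negative for $j>r$.

Hence in each row of (\ref{rows}) one summand carries a monomial of strictly
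greatest weight. It is the summand with $a_i$ if $i\le k+r$, and the summand
$e_i$ if $i>k+r$.

Expand $\det\hat P$ by linearity in all rows. The choice of the heaviest
summand in every row contributes
$$
y^k\prod_{j=1}^rx^{p_j}y^{q_j}\cdot
\det(a_1,\dots,a_{k+r},e_{k+r+1},\dots,e_N),
$$
and the last determinant equals $\delta^{k+r}$. Every other choice contributes
to a monomial of strictly smaller weight. This proves (\ref{vert}), whether or
not $\delta^{k+r}$ vanishes.

\subsection{The identities of the fourth step}

Since $q_j\ge1$, row $i$ of $\hat P$ is $e_i-x^{d_i}e_{i-1}$ modulo $z$. So,
modulo $z$, the right side of (\ref{lin}) is $v_{(i,a+1)}$ for $a<d_i$ and
$v_{(i-1,1)}$ for $a=d_i$, where $v_{(0,1)}=0$. In both cases this is the
coordinate with the preceding number. Thus $\hat Z\equiv J$.

In the system $(I-x\hat Z)v=c$, add to the equation $(i,1)$ the equations
$(i,a)$, $a\ge2$, multiplied by $x^{a-1}$. The unknowns $v_{(i,a)}$ with
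$a\ge2$ cancel, and the equation becomes
$$\sum_{j=1}^N\hat P_{ij}\,v_{(j,1)}=\sum_{a=1}^{d_i}x^{a-1}c_{(i,a)} .$$
This gives the second identity in (\ref{linid}).

These row operations preserve the determinant. The new matrix is block
triangular. Its diagonal block on the pairs with $a=1$ is $\hat P$. Its
diagonal block on the pairs with $a\ge2$ is triangular with unit diagonal. This
gives the first identity.

\section{Evaluation of the Number of Operations}

Polynomials of degree less than $d$ over any ring can be multiplied in
$O(d\log d\log\log d)$ operations \cite{ck}. Take two matrices of order $e$
whose entries have degree $O(L)$ in $x$ and degree less than $p=O(L)$ in $z$.
By Kronecker substitution their product costs $O(e^\omega Lp\log^22L)$
operations. Newton's iteration inverts a matrix congruent to $I$ modulo $x$ to
precision $O(L)$ with $O(\log2L)$ such products.

We solve (\ref{hank}) modulo $z^p$ by halving the precision, as in \cite{vil}.
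For $p=1$ the solution is a permutation of the right side. For $p>1$ we solve
modulo $z^{p/2}$, compute the residual, shift its coefficients down by $p/2$
places, and solve again modulo $z^{p/2}$. The residual needs one multiplication
by a block Hankel matrix, which is one product of matrix polynomials of degree
$O(L)$ in $x$. If $H$ has at most $e$ rows and columns and we start from
$p=4L$, each of the $O(\log2L)$ layers of this recursion costs
$O(e^\omega L^2\log^22L)$.

In all our applications $e=O(n/L)$. So each of the first three steps costs
$O(B(L))$, where
$$B(L)=(n/L)^\omega L^2\log^32L=n^\omega L^{2-\omega}\log^32L .$$
Since $\omega>2$, the fourth step costs
$$O\big(B(h)+B(2h)+\dots+B(2n)\big)=O(B(h)).$$

A range of $T$ consecutive orders meets at most $2+TL/n$ intervals of level
$L$. We sum over $L=1,2,4,\dots,h$ and use $\omega\le3$ and $h<4n^{1/3}$:
\begin{align*}
\sum_L\Big(2+\frac{TL}n\Big)B(L)
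&=O(n^\omega)+Tn^{\omega-1}\sum_LL^{3-\omega}\log^32L\\
&=O(n^\omega+Tn^{\omega-1}h^{3-\omega}\log^4n)\\
&=O(n^\omega+Tn^{2\omega/3}\log^4n).
\end{align*}
This is the cost of $T$ consecutive corner minors. The reduction (\ref{phi})
changes it by a constant factor, which proves Theorem~\ref{main} for $T\le n$.

For $T>n$, cut the sequence into $\lceil T/n\rceil$ parts of length at most
$n$. The initial matrix of each part is obtained from that of the preceding
part by one matrix product and one addition. As $\omega\le1+2\omega/3$, each
part costs $O(n^{1+2\omega/3}\log^4n)$. This completes the proof of
Theorem~\ref{main}.

By (\ref{tab}), Theorem~\ref{elim} needs two applications of
Theorem~\ref{main} with $T=O(n)$, and one product of an $O(n)\times n$ matrix
by $A$. This product costs $O(mn^{\omega-1})$. The quantities listed in the
theorem do lie in $O(n)$ rows and columns:
\begin{itemize}
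\item the diagonal form consists of the $n$ rows of $\Gamma^n$;
\item $\delta^k$ and $a^k_{kj}$ lie in row $k$ of $\Gamma^{k-1}$;
\item $a^k_{ik}$, $i\ge k$, lie in column $k$ of $\Gamma^{k-1}$;
\item $\delta^k_{im}$, $i\le k$, lie in column $m$ of $\Gamma^k$.
\end{itemize}
Theorem~\ref{elim} is proved.

\section{Example}

We illustrate (\ref{vert}), whose proof does not use the conditions
(\ref{par}) or the upper bound on $p_j,q_j$. Take the integer matrix
$$A=\begin{pmatrix}2&1&1\\4&2&3\\1&0&2\end{pmatrix}.$$
Its second corner minor is zero, so it does not satisfy the assumption of
\cite{mal}. Put $k=1$, $w=2$, $h=3$, $(p_1,q_1)=(1,1)$, $(p_2,q_2)=(2,1)$, and
omit the bordering. Then
$$
\hat P=\begin{pmatrix}
1+2y&y&y\\ -x^3+4xy&1+2xy&3xy\\ x^2y&-x^3&1+2x^2y
\end{pmatrix},
$$
\begin{align*}
\det\hat P=1&+(2+2x+2x^2+x^3+3x^4+x^6)\,y\\
&+(3x^2+4x^3+2x^4+2x^5)\,y^2+x^3y^3 .
\end{align*}
The coefficient of $y\cdot xy$ is $\delta^2=0$, and the coefficient of
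$y\cdot xy\cdot x^2y$ is $\delta^3=1$.

\section{Conclusion}

Over any commutative ring, a sequence of systems related by rank-one changes
known in advance can be solved in Cramer's form without divisions. After an
initial cost $O(n^\omega)$, the average cost of a system is
$O(n^{2\omega/3}\log^4n)$. For $\omega<3$ this is asymptotically less than the
cost of multiplying a matrix by a vector.

The dichotomous recursion of \cite{mal} uses, for an interval $(k,l]$, the rows
$k+1,\dots,l$ of $\Gamma^k$ and $\Gamma^l$. Each of its levels therefore
involves at most $2n$ rows. So $O(\log n)$ applications of Theorem~\ref{elim}
give every minor that occurs in that method, even when the corner minors vanish
or are zero divisors.

For $T=n$ our exponent exceeds $\omega$ by $1-\omega/3$. We do not know whether
all corner minors can be computed in $O(n^\omega)$ operations without
divisions.

\begin{thebibliography}{99}

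\bibitem{str69} V.~Strassen. Gaussian elimination is not optimal.
{\em Numer. Math.}, 1969, {\bf 13}, 354--356.

\bibitem{oai} OpenAI. An upper bound of 9/4 for the matrix multiplication
exponent. Preprint, 2026, github.com/openai/math.

\bibitem{li} B.~Li. Semidirect sums of tensors and the matrix multiplication
exponent. arXiv:2611.04175, 2026.

\bibitem{bar} E.H.~Bareiss. Sylvester's identity and multistep
integer-preserving Gaussian elimination. {\em Math. Comp.}, 1968, {\bf 22},
565--578.

\bibitem{mal} G.I.~Malaschonok. Recursive method for the solution of systems of
linear equations. In {\em Proc. 15th IMACS World Congress}, Vol.~I, Berlin,
1997, 475--480.

\bibitem{str73} V.~Strassen. Vermeidung von Divisionen.
{\em J. Reine Angew. Math.}, 1973, {\bf 264}, 184--202.

\bibitem{ber} S.J.~Berkowitz. On computing the determinant in small parallel
time using a small number of processors. {\em Inform. Process. Lett.}, 1984,
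{\bf 18}, 147--150.

\bibitem{urb} A.~Urba\'nska. Faster combinatorial algorithms for determinant
and Pfaffian. {\em Algorithmica}, 2010, {\bf 56}, 35--50.

\bibitem{kv} E.~Kaltofen, G.~Villard. On the complexity of computing
determinants. {\em Comput. Complexity}, 2005, {\bf 13}, 91--130.

\bibitem{vil} G.~Villard. On computing the determinant over a ring.
arXiv:2611.07786, 2026.

\bibitem{sm} P.~Sankowski, M.~Mucha. Fast dynamic transitive closure with
lookahead. {\em Algorithmica}, 2010, {\bf 56}, 180--197.

\bibitem{san} P.~Sankowski. Subquadratic algorithm for dynamic shortest
distances. In {\em Proc. COCOON 2005}, LNCS 3595, 461--470.

\bibitem{jar} V.~Jarn\'\i k. \"Uber die Gitterpunkte auf konvexen Kurven.
{\em Math. Z.}, 1926, {\bf 24}, 500--518.

\bibitem{mul} K.~Mulmuley. A fast parallel algorithm to compute the rank of a
matrix over an arbitrary field. {\em Combinatorica}, 1987, {\bf 7}, 101--104.

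\bibitem{kai} T.~Kailath. {\em Linear Systems}. Prentice-Hall, 1980.

\bibitem{bs} W.~Baur, V.~Strassen. The complexity of partial derivatives.
{\em Theoret. Comput. Sci.}, 1983, {\bf 22}, 317--330.

\bibitem{ck} D.G.~Cantor, E.~Kaltofen. On fast multiplication of polynomials
over arbitrary algebras. {\em Acta Inform.}, 1991, {\bf 28}, 693--701.

\end{thebibliography}
\end{document}
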